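# Limits of Fisher matching in category learning: Curved discriminant directions and a 3/2 law for the Bayes cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic models of category learning predict that the Fisher information of an optimal neural code follows the categorical Fisher information. Such a code is sensitive only to directions along which the category probabilities change. We determine how closely this prediction can be met when the mean trace of the neural Fisher information is limited to a budget $B$. We assume a regular, compactly supported data density, and smooth positive category probabilities whose Jacobian has maximal rank. Matching then predicts a Bayes cost $S^2/2B$, with an explicit constant $S$.

We identify an obstruction $\Gamma$. For two categories it is a weighted mean curvature of the principal discriminant curves. Suppose that $\Gamma>0$, and consider codes with additive Gaussian noise, with symmetric additive noise, or with independent Poisson neurons. In each family the optimal cost, over all numbers of neurons, exceeds $S^2/2B$ by a term of order exactly $B^{-3/2}$. Codes in these families that reach the predicted cost at leading order must carry a diverging amount of Fisher information about directions irrelevant to the task. At the optimum this amount is of order $\sqrt B$.

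For two categories, three neurons whose mean activity lies on a helicoid attain the optimal order. For Gaussian noise, the numerical factor in our lower bound cannot be increased. The correction drops to $O(B^{-2})$ if the prescribed precision is a smooth function of the category probabilities, or if the noise covariance may depend freely on the stimulus.

## 1 Introduction

Category learning improves discrimination across category boundaries. Bonnasse-Gahot and Nadal [1,2] explain this by comparing two Fisher information matrices on a feature space. The categorical matrix $F_{\rm cat}$ measures the sensitivity of the category probabilities to the stimulus, and the neural matrix $F_{\rm code}$ measures that of the neural response. At high signal-to-noise ratio, the information lost by the code is approximately the mean of $\frac12\operatorname{tr}(F_{\rm cat}F_{\rm code}^{-1})$. Minimizing this expression under a constraint makes $F_{\rm code}$ follow $F_{\rm cat}$. Ref. [1] extends the theory to multidimensional representations in deep networks, where alignment is expected to suppress the irrelevant directions. It also asks for exact bounds on the cost and for the domain of validity of the argument.

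The minimization treats $F_{\rm code}$ as a matrix that can be chosen separately at each point. In several dimensions this hides a conflict. A code that ignores the irrelevant directions responds in the same way all along a connected level set of the category probabilities, so its precision is constant there. Yet the optimal precision generally varies along such a set. To be more precise in some places than in others, the code must register where it is. We prove that this conflict has an unavoidable price, and we find its order.

The leading term of the cost follows from arguments of van Trees type [3,4], and we do not claim it as new. Our contribution is the next term and the tradeoff behind it. To our knowledge neither has been obtained before. Work on efficient coding of multidimensional stimuli [5,6] optimizes first-order Fisher criteria. Efron [7] related second-order losses to the statistical curvature of a given model, whereas here the model itself is optimized. Curved signal surfaces and their curvature corrections are also studied in analog communication, under power constraints [8].

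The closest mechanism comes from elasticity. A thin sheet approaches an unattainable relaxed energy by wrinkling, and Bella and Kohn [9] bound the excess energy from both sides. We borrow that viewpoint. Our constructions adapt the spirals of Nash [10].

The paper proceeds as follows. Section 2 sets up the problem and defines the obstruction, and Sec. 3 states the results. In Sec. 4 we decompose the Bayes cost and derive an uncertainty relation that gives the lower bound. In Sec. 5 we construct the matching codes. Section 6 treats Gaussian categories and an example in which the two bounds nearly coincide. Section 7 discusses the scope of the results. Two appendices complete the proof of the uncertainty relation.

## 2 Category coding under a Fisher budget

### 2.1 General framework

**Data.** A stimulus $X\in\mathbb R^K$ has density $P$. Its category $Y\in\{1,\dots,M\}$, with $M\ge2$, has posterior probabilities $p(x)=(p_y(x))_y$. Write $\Omega=\{P>0\}$. We assume throughout:

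- **(H1)** $P=\psi^2$ for a compactly supported $C^1$ function $\psi$. In particular, $E|\nabla\ln P|^2<\infty$.
- **(H2)** Near $\overline\Omega$, the map $p$ is $C^\infty$, its entries are positive, and its Jacobian has rank $M-1$.

**Codes.** A code is a positive density $P(r|x)$, with respect to a fixed measure on responses, that is $C^1$ in $x$ near $\overline\Omega$. The variables $Y\to X\to R$ form a Markov chain. The score is $s=\nabla_x\ln P(R|X)$, and $F_{\rm code}(x)=E_x[ss^{\mathsf T}]$, where $E_x$ denotes expectation given $X=x$. We consider three families, each with an arbitrary number $N$ of neurons.

- *Gaussian codes:* $R=f(X)+Z$, with $f$ of class $C^1$ and $Z$ an independent centered Gaussian vector. After whitening, we may take $Z$ standard.
- *Symmetric codes:* the same, where $Z$ may have any positive, even, $C^1$ density on $\mathbb R^N$. The noise law is part of the code.
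- *Poisson codes:* independent Poisson counts with positive $C^1$ means $\mu_i(x)$.

**Cost and budget.** The Bayes coding cost of Ref. [1] is

$$
\overline{\mathcal C}=I[Y,X]-I[Y,R]=\min_q E\,D_{\rm KL}\big(p(X)\,\|\,q(R)\big).\tag{1}
$$

We impose the constraint

$$\mathcal B:=E\operatorname{tr}F_{\rm code}(X)\le B.$$

This is the multidimensional version of the linear constraint in Ref. [1], Appendix E.1. For a Gaussian code, $\mathcal B$ is the mean squared norm of the Jacobian $\mathrm df$, the penalty used in contractive autoencoders [11].

### 2.2 The matching prediction

Put $u=2\sqrt p\in\mathbb R^M$ and $J=\mathrm du$, so that $F_{\rm cat}=J^{\mathsf T}J$. Consider the polar decomposition

$$
J=OF_{\rm cat}^{1/2},\qquad \Sigma:=(JJ^{\mathsf T})^{1/2}=JO^{\mathsf T},\qquad \Pi:=I-O^{\mathsf T}O.\tag{2}
$$

Here $O$ is the partial isometry with the same kernel as $J$. The matrix $\Pi$ projects onto this kernel, which consists of the *irrelevant directions*, tangent to the level sets of $p$. All these matrices are smooth, since the rank is constant. Define

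$$
S=E\operatorname{tr}F_{\rm cat}^{1/2}=E\operatorname{tr}\Sigma,\qquad \lambda=S/B .
$$

By the Cauchy–Schwarz inequality, the infimum of $\frac12E\operatorname{tr}(F_{\rm cat}F^{-1})$ over positive definite fields $F$ with $E\operatorname{tr}F\le B$ is $S^2/2B$. It is approached as $F\to F_{\rm cat}^{1/2}/\lambda$. We measure how far a code is from this prediction by its *excess cost* and its *irrelevant information*:

$$
\mathcal E=\overline{\mathcal C}-\frac{S^2}{2B},\qquad F_{\rm irr}=E\operatorname{tr}(\Pi F_{\rm code}).
$$

We write $\mathcal E^*(B)$ for the infimum of $\mathcal E$ over a given family, subject to $\mathcal B\le B$.

### 2.3 The obstruction

Matching prescribes the error covariance $\lambda\Sigma(x)$ for the estimate of $u$. For $a\in\mathbb R^M$, let $\sigma_a=(a^{\mathsf T}\Sigma a)^{1/2}$. The kernel of $\Sigma$ is spanned by $\sqrt p$, so we can define

$$
\Gamma=E\Big[\max_{|a|=1,\ a\perp\sqrt{p(X)}}\big|\Pi\nabla\sigma_a(X)\big|\Big],\tag{3}
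$$

where the gradient is taken at fixed $a$. Thus $\Gamma=0$ exactly when $\Sigma$ is locally constant along the level sets of $p$ in $\Omega$.

For two categories, $\Gamma$ has a simple geometric meaning. Let $L$ be the log odds ratio, and let $f_{\rm cat}=p_+p_-|\nabla L|^2$ be the nonzero eigenvalue of $F_{\rm cat}$. The *principal discriminant curves* of Ref. [1] are the integral curves of $n=\nabla L/|\nabla L|$. Their curvature is

$$\kappa=|(n\cdot\nabla)n|=\big|\Pi\nabla\ln|\nabla L|\big|.$$

Therefore

$$
\Gamma=E\big|\Pi\nabla f_{\rm cat}^{1/4}\big|=\tfrac12E\big[f_{\rm cat}^{1/4}\,\kappa\big].\tag{4}
$$

The obstruction is present unless all principal discriminant curves in $\Omega$ are straight.

## 3 Main results

Call a sequence of codes with $\mathcal B\le B\to\infty$ *efficient* if $\limsup B\,\mathcal E\le0$. These are the sequences that reach the matching prediction at leading order.

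**Result 1 (tradeoff).** *Assume (H1), (H2) and $\Gamma>0$. Every efficient sequence of Gaussian, symmetric or Poisson codes satisfies $F_{\rm irr}\to\infty$, $F_{\rm irr}=o(B)$, and*

$$
\mathcal E\ \ge\ (1-o(1))\,\frac\lambda2\left(\frac{c^2\Gamma^2}{F_{\rm irr}}+\lambda F_{\rm irr}\right).\tag{5}
$$

*Here $c=1$ for Gaussian codes and $c=\sqrt{2/\pi}$ for symmetric codes. For Poisson codes, $c>0$ depends only on the data distribution.*

*The bound is sharp in order: for each $0<\tau<1$, there are Gaussian codes with $F_{\rm irr}\asymp B^\tau$ and $\mathcal E=O(B^{-1-\tau}+B^{\tau-2})$.*

**Result 2 (the 3/2 law).** *Under the same assumptions, for each of the three families,*

$$
c\,\Gamma\ \le\ \liminf_{B\to\infty}\frac{\mathcal E^*(B)}{\lambda^{3/2}}\ \le\ \limsup_{B\to\infty}\frac{\mathcal E^*(B)}{\lambda^{3/2}}\ <\ \infty.\tag{6}
$$

*Every sequence in these families with $\mathcal E=O(B^{-3/2})$ has $F_{\rm irr}\asymp\sqrt B$. The upper bound needs only a number of neurons independent of $B$. For $M=2$, three neurons suffice, and the upper limit is at most*

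$$
\Gamma_+=\Big(E[f_{\rm cat}]\;E\big|\nabla f_{\rm cat}^{-1/4}\big|^2\Big)^{1/2}.\tag{7}
$$

*For Gaussian codes, $c=1$ cannot be replaced by a larger constant valid for all data distributions.*

**Result 3 (when the correction is smaller).** *Assume (H1) and (H2). All codes, with any noise, satisfy $\mathcal E\ge-O(B^{-2})$. Moreover, $\mathcal E^*(B)=O(B^{-2})$ in each of the following cases.*

1. *The codes range over any one of the three families, and $\Sigma=\Sigma_0(p)$ on $\overline\Omega$ for a function $\Sigma_0$ that is smooth near $p(\overline\Omega)$.*
2. *The codes may have Gaussian noise with an arbitrary stimulus-dependent covariance.*

The condition $\Gamma=0$ is the local form of the hypothesis in case 1. For $M=2$, the two are equivalent whenever $\Omega$ and the level sets of $L$ in $\Omega$ are connected. Indeed, $\Gamma=0$ then makes $f_{\rm cat}$ a function of $L$ on an interval. The derivatives of this function, $(|\nabla L|^{-2}\nabla L\cdot\nabla)^kf_{\rm cat}$, are bounded, so it extends smoothly past the endpoints.

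## 4 Lower bound: from the Bayes cost to an uncertainty relation

In this section and in the appendices, constants $C$ and $O(\cdot)$ depend only on the data distribution and on fixed test functions. They never depend on the code or on $N$.

### 4.1 Decomposition of the cost

Fix a compact convex subset $\mathcal Q$ of the open simplex that contains a neighborhood of $p(\overline\Omega)$. We use only decoders $q$ with values in $\mathcal Q$. The optimal decoder $q(R)=E[p(X)|R]$ is one of them.

Write $\operatorname{div}_Ph=\operatorname{div}_xh+h\cdot\nabla\ln P$. Let $h(x,r)$ be a bounded vector field, $C^1$ in $x$ with bounded derivative, and let $\mathcal B<\infty$. Integration by parts at fixed $r$ gives

$$
E[h\cdot s]=-E[\operatorname{div}_Ph].\tag{8}
$$

Taking $h$ independent of $r$ shows that $E[s|X]=0$.

We measure the decoding error by the signed deviance residuals

$$
T_y=\sqrt{p_y}\;t\!\left(\ln\frac{p_y}{q_y}\right),\qquad t(w)=\operatorname{sign}(w)\sqrt{2(w-1+e^{-w})}.
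$$

They satisfy $|T|^2=2D_{\rm KL}(p\|q)$ exactly. The function $t$ is smooth and increasing, with $t(w)=w-w^2/6+O(w^3)$. Differentiating $T_y^2$ at fixed $q$, with $w=\ln(p_y/q_y)$, gives

$$
\nabla T_y=\frac{w}{t(w)}\nabla u_y=\Big(1+\frac{T_y}{6\sqrt{p_y}}+O(T_y^2)\Big)\nabla u_y.\tag{9}
$$

For any code, any decoder and any $\lambda>0$, define

$$
\mathcal C_q=\tfrac12E|T|^2,\qquad D=E|T+\lambda Os|^2,\qquad \Delta=D+\lambda^2F_{\rm irr}.
$$

We claim that

$$
2\mathcal C_q+\lambda^2\mathcal B=2\lambda S+\Delta+O\big(\lambda\sqrt D+\lambda\,\mathcal C_q\big).\tag{10}
$$

Since $|s|^2=|Os|^2+|\Pi s|^2$, we have

$$\Delta=2\mathcal C_q+\lambda^2\mathcal B+2\lambda E[T\cdot Os].$$

Let $O_y$ be the $y$-th row of $O$, so that $O_y\cdot\nabla u_y=\Sigma_{yy}$. Equations (8) and (9), with $h=O^{\mathsf T}T$, give

$$
-E[T\cdot Os]=S+E[b\cdot T]+O(\mathcal C_q),\qquad b_y=\operatorname{div}_PO_y+\frac{\Sigma_{yy}}{6\sqrt{p_y}}.
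$$

The vector $b$ depends only on $X$ and is square integrable by (H1). Hence

$$E[b\cdot T]=E[b\cdot(T+\lambda Os)]=O(\sqrt D),$$

which proves (10).

Now take $\lambda=S/B$, a code with $\mathcal B\le B$, and its optimal decoder. If $\overline{\mathcal C}>S\lambda$, then $\mathcal E>0$. Otherwise, (10) gives

$$
2\mathcal E\ \ge\ \Delta-C\lambda\sqrt\Delta-C\lambda^2.\tag{11}
$$

In both cases $\mathcal E\ge-O(\lambda^2)$, which is the lower bound in Result 3. Along an efficient sequence, (11) also gives

$$E|T|^2=O(\lambda),\qquad D=o(\lambda),\qquad F_{\rm irr}=o(1/\lambda).$$

### 4.2 Efficient codes have the prescribed errors

Consider an efficient sequence, with any noise. Fix a unit vector $a\in\mathbb R^M$ and set

$$
U=\frac{a\cdot T}{\sqrt\lambda},\qquad \xi=-\sqrt\lambda\;a\cdot Os,\qquad \sigma=\sigma_a .
$$

Then $EU^2=O(1)$ and $E(U-\xi)^2\le D/\lambda\to0$. By (2) and (9),

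$$
\sqrt\lambda\,(O^{\mathsf T}a)\cdot\nabla U=\sigma^2+O(|T|),\qquad v\cdot\nabla U=0\ \text{ whenever }\Pi v=v.\tag{12}
$$

We identify the limit of $U$ by the characteristic-function form of Stein's method [12]. For a smooth function $\eta(x)$, apply (8) to $h=\eta\,e^{itU}O^{\mathsf T}a$. Using (12), we get

$$E[\eta\, e^{itU}\xi]=it\,E[\eta\,\sigma^2e^{itU}]+O(\sqrt\lambda).$$

Therefore $E[\eta\,e^{itU}(U-it\sigma^2)]\to0$, uniformly for bounded $t$ and for $\eta$ in a bounded subset of $C^1$. Applied to $\eta e^{t^2\sigma^2/2}$, this says that the $t$-derivative of $E[\eta\,e^{t^2\sigma^2/2+itU}]$ tends to zero. Integrating in $t$ and changing the test function yields

$$
E[\eta\,e^{itU}]\longrightarrow E[\eta\,e^{-t^2\sigma^2/2}].\tag{13}
$$

Thus $(X,U)$ converges in law to $(X,\sigma(X)Z_0)$, with $Z_0$ an independent standard normal variable. Every efficient code must therefore reproduce the variation of $\sigma$ along the level sets.

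### 4.3 The uncertainty relation

The central estimate is that, along efficient sequences in each of the three families,

$$
\liminf\ \frac{D\,F_{\rm irr}}{\lambda}\ \ge\ c^2\Gamma^2.\tag{14}
$$

We first localize. Given $\varepsilon>0$, we can find finitely many disjoint closed balls in $\Omega$ and unit vectors $a_j$, with $\sigma_{a_j}>0$ on the $j$-th ball. We can also find smooth fields $v_j$ supported in these balls such that

$$
\Pi v_j=v_j,\qquad |v_j|\le1,\qquad \sum_jE[v_j\cdot\nabla\sigma_{a_j}]\ge\Gamma-\varepsilon.\tag{15}
$$

To do so, cover all but a small part of $\Omega$ by small disjoint balls. In each ball, freeze the vector $a$ and the direction that attain the maximum in (3) at the center. Then apply $\Pi(x)$ to this direction and multiply by a cutoff.

Consider symmetric codes. Let $U_j,\xi_j$ correspond to $a_j$. Apply (8) to $h=|U_j|v_j$, approximating the absolute value by smooth functions. By (12),

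$$
-E\big[|U_j|\operatorname{div}_Pv_j\big]=E\big[|U_j|\;v_j\cdot s\big].
$$

Given $X$, the score is an odd function of the noise. Hence $E[|\xi_j|\,v_j\cdot s]=0$. Subtracting this zero term and summing over the disjoint balls gives

$$
-\sum_jE\big[|U_j|\operatorname{div}_Pv_j\big]\le\sum_jE\big[|U_j-\xi_j|\,|v_j\cdot s|\big]\le\sqrt{DF_{\rm irr}/\lambda}.
$$

By (13) and the $L^2$ bound on $U_j$, the left side converges to $\sqrt{2/\pi}\sum_jE[v_j\cdot\nabla\sigma_{a_j}]$. Letting $\varepsilon\to0$ proves (14) with $c=\sqrt{2/\pi}$. Appendix A improves the constant to $1$ for Gaussian codes, and Appendix B treats Poisson codes.

We can now conclude. Since $D=o(\lambda)$ and $\Gamma>0$, (14) forces $F_{\rm irr}\to\infty$. It also gives

$$
\Delta\ge(1-o(1))\Big(\frac{c^2\Gamma^2\lambda}{F_{\rm irr}}+\lambda^2F_{\rm irr}\Big)\ge(2c\Gamma-o(1))\,\lambda^{3/2}.
$$

The error terms in (11) are thus $o(\Delta)$, which proves (5) and the lower bound in (6). If $\mathcal E=O(\lambda^{3/2})$, both terms in (5) are $O(\lambda^{3/2})$, so $F_{\rm irr}\asymp\lambda^{-1/2}$.

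## 5 Upper bound: the geometry of near-optimal codes

### 5.1 A common step

In this section $\lambda$ is a free small parameter. Each code below has a budget $\mathcal B$ that is continuous in $\lambda$ and asymptotic to $S/\lambda$, so every large budget is attained. Each also has a decoder with $\mathcal C_q=O(\lambda)$. Since $2\lambda S-\lambda^2\mathcal B\le S^2/\mathcal B$, Eq. (10) gives

$$
\overline{\mathcal C}-\frac{S^2}{2\mathcal B}\ \le\ \frac\Delta2+O\big(\lambda\sqrt\Delta+\lambda^2\big).\tag{16}
$$

It therefore suffices to estimate $\Delta$.

Choose smooth coordinates $\theta\in\mathbb R^{M-1}$ on the open simplex. Write $\theta(x)$ for the coordinates of $p(x)$, and put $W=\partial u/\partial\theta$, so that $J=W\mathrm d\theta$. The matrices $\mathrm d\theta$ and $F_{\rm cat}^{1/2}$ have the same kernel. There is thus a unique smooth positive definite $G(x)$ with

$$\mathrm d\theta^{\mathsf T}G\,\mathrm d\theta=F_{\rm cat}^{1/2}.$$

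Since $\mathrm d\theta$ is onto, (2) implies

$$
O\,\mathrm d\theta^{\mathsf T}G=W,\qquad \Sigma=WG^{-1}W^{\mathsf T}.
$$

Our codes are driven by a standard Gaussian vector $Z$. Their decoders output the point with coordinates $\hat\theta$ if it lies in $\mathcal Q$, and a fixed point of $\mathcal Q$ otherwise. Suppose that, for some random vector $\ell$,

$$
s=\lambda^{-1/2}\mathrm d\theta^{\mathsf T}G\ell+s',\qquad \hat\theta-\theta=\sqrt\lambda\,\ell+e,\qquad |\hat\theta-\theta|\le C\sqrt\lambda\,|Z|.
$$

For small errors, $T=-W(\hat\theta-\theta)+O(|\hat\theta-\theta|^2)$. The terms in $\ell$ then cancel, leaving

$$
T+\lambda Os=-We+\lambda Os'+O(\lambda|Z|^2),\qquad \Pi s=\Pi s'.\tag{17}
$$

We need these expansions only when $|Z|$ is at most a small constant times a negative power of $\lambda$. The complementary event contributes less than any power of $\lambda$, because $T$ is bounded and $s$ is bounded by a polynomial in $|Z|$ and $1/\lambda$.

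### 5.2 Spiral codes

Following Nash [10], we write

$$
G(x)=\delta^2I+\sum_{k=1}^n\alpha_k(x)^2\,\omega_k\omega_k^{\mathsf T},\tag{18}
$$

with $\delta>0$, fixed vectors $\omega_k$, and smooth positive functions $\alpha_k$.

To obtain (18), note that any positive definite matrix has positive coordinates in some basis of the symmetric matrices made of matrices $\omega\omega^{\mathsf T}$. One can take a suitable linear image of the vectors $e_i$ and $e_i+e_j$, $i<j$. A finite partition of unity then gives smooth nonnegative coefficients near the compact set $G(\overline\Omega)$. Apply this representation to $G-\delta^2(I+\sum_k\omega_k\omega_k^{\mathsf T})$ for small $\delta$, and add $\delta^2$ to each coefficient.

Let $A=A_0\lambda^{-\tau/2}$, with $A_0>0$ and $0<\tau<1$. Define a Gaussian code with $M-1+2n$ neurons by

$$
f_0=\frac{\delta\,\theta}{\sqrt\lambda},\qquad f_k=A\,\alpha_k\,e^{i\varphi_k},\qquad \varphi_k=\frac{\omega_k\cdot\theta}{A\sqrt\lambda},\tag{19}
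$$

where each complex coordinate represents two neurons. Write $Z_0$ for the noise on $f_0$ and $e^{i\varphi_k}(z_k+iz_k')$ for the noise on $f_k$. Differentiating (19) gives the score in the form of Sec. 5.1, with

$$
\ell=G^{-1}\Big(\delta Z_0+\sum_k\alpha_kz_k'\omega_k\Big),\qquad s'=A\sum_kz_k\nabla\alpha_k .
$$

In particular,

$$
F_{\rm code}=\frac{F_{\rm cat}^{1/2}}{\lambda}+A^2\sum_k\nabla\alpha_k\nabla\alpha_k^{\mathsf T}.\tag{20}
$$

The decoder first forms the coarse estimate $\theta_0=\sqrt\lambda R_0/\delta$. It reads the amplitudes $\hat\alpha_k=|R_k|/A$ and substitutes them in (18) to form $\hat G$. It then corrects the coarse estimate using the phases:

$$
\hat\theta=\theta_0+\sqrt\lambda\,\hat G^{-1}\sum_k\hat\alpha_k^2\,\omega_k\,A\operatorname{Arg}\!\Big(R_k\,e^{-i\omega_k\cdot\theta_0/(A\sqrt\lambda)}\Big).
$$

If $|Z|\le c_0A$ for a small fixed $c_0$, none of these phases wraps around. Substitution then gives

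$$
\hat\theta-\theta=\sqrt\lambda\,\hat G^{-1}\Big(\delta Z_0+\sum_k\hat\alpha_k^2\,\hat z_k\,\omega_k\Big),\qquad \hat z_k=A\operatorname{Arg}(A\alpha_k+z_k+iz_k').\tag{21}
$$

On this event,

$$\hat\alpha_k=\alpha_k+O(|Z|/A),\qquad \hat z_k=z_k'/\alpha_k+O(|Z|^2/A).$$

Hence $e=O(\sqrt\lambda\,|Z|^2/A)$, and (17) gives

$$
\Delta=O\big(\lambda A^{-2}+\lambda^2A^2\big).\tag{22}
$$

By (20), $F_{\rm irr}=A^2\sum_kE|\Pi\nabla\alpha_k|^2$. The sum is positive when $\Gamma>0$, since otherwise $G$, and hence $\Sigma$, would be locally constant along the level sets. With (16), this proves the last assertion of Result 1. The choice $\tau=1/2$ gives the upper bound in (6) for Gaussian codes, and therefore for symmetric codes.

### 5.3 Two categories: the helicoid

For $M=2$, take $\theta$ to be the arc length of $u$. Then $|W|=1$ and $G=f_{\rm cat}^{-1/2}$. One spiral suffices, with $\omega=1$ and $\alpha^2=G-\delta^2$. The code is

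$$
f=\Big(\frac{\delta\theta}{\sqrt\lambda},\ A\alpha\cos\frac{\theta}{A\sqrt\lambda},\ A\alpha\sin\frac{\theta}{A\sqrt\lambda}\Big).
$$

Its image lies on a helicoid. The angle encodes the category probability, and the radius encodes the required precision.

The right side of (21) is now $\sqrt\lambda\,[\hat z+\delta(Z_0-\delta\hat z)/(\delta^2+\hat\alpha^2)]$, and

$$\hat z=\frac{z'}{\alpha}-\frac{zz'}{A\alpha^2}+O(|Z|^3/A^2).$$

For fixed small $\delta$, it follows that

$$
e=\frac{\sqrt\lambda}{A}\Big(-\frac{zz'}{\alpha^2}+O(\delta|Z|^2)\Big)+O_\delta\big(\sqrt\lambda\,|Z|^3/A^2\big).
$$

The variables $zz'$ and $z$ are uncorrelated, with unit variance. With $A=A_0\lambda^{-1/4}$, Eq. (17) therefore gives

$$
\limsup_{\lambda\to0}\ \lambda^{-3/2}\Delta\ \le\ A_0^{-2}E[\alpha^{-4}]+A_0^2\,E|\nabla\alpha|^2+O(\delta).
$$

As $\delta\to0$, $\alpha$ tends to $f_{\rm cat}^{-1/4}$ in $C^1$. Optimizing $A_0$ and using (16) proves (7).

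### 5.4 Codes with a smaller correction

In case 1 of Result 3, $G$ is a smooth function of $\theta$. By Nash's embedding theorem [13], every smooth Riemannian manifold embeds smoothly and isometrically in some Euclidean space. There is thus an embedding $\Phi$ of a neighborhood of $\theta(\overline\Omega)$ with $\mathrm d\Phi^{\mathsf T}\mathrm d\Phi=G$.

Take $f=\Phi(\theta)/\sqrt\lambda$. Decode by projecting $\sqrt\lambda R$ onto the embedded manifold; this projection is smooth in a tubular neighborhood. Then

$$\ell=G^{-1}\mathrm d\Phi^{\mathsf T}Z,\qquad s'=0,\qquad e=O(\lambda|Z|^2).$$

In case 2, take $R=\theta+\sqrt\lambda\,G(x)^{-1/2}Z$ and $\hat\theta=R$. Then

$$\ell=G^{-1/2}Z,\qquad s'=O(1+|Z|^2),\qquad e=0.$$

In both cases (17) gives $\Delta=O(\lambda^2)$, and (16) gives the claimed upper bound.

### 5.5 Poisson neurons

Given a Gaussian code $f$, set $\mu_i=(r_0+f_i/2)^2$ for large $r_0$. The resulting Poisson code has the same number of neurons and exactly the same Fisher information.

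As $r_0\to\infty$, the vector with entries $(R_i-r_0^2)/r_0$ converges in law to $f(X)+Z$, jointly with $Y$. Mutual information is lower semicontinuous under convergence in law. The upper limit of the Poisson costs is therefore at most the Gaussian cost. This transfers the upper bounds in Results 2 and 3 to Poisson codes.

## 6 Illustrations

### 6.1 Two Gaussian categories

Take two distinct Gaussian categories. Then $\nabla L=Hx+b$, where $H$ is the difference of the inverse covariance matrices and $b$ is a constant vector. Multiply both class densities by a common window $\psi_0^2$, where $\psi_0$ is $C^1$ with compact support avoiding the zeros of $\nabla L$, and renormalize. The posterior is unchanged, and (H1) and (H2) hold.

By (4), $\Gamma=0$ exactly when $H\nabla L$ is parallel to $\nabla L$ on $\Omega$. This is a polynomial condition, so it then holds everywhere. The affine space $\{Hx+b\}$ lies in the union of the eigenspaces of $H$, and hence in one of them. This leaves two possibilities:

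- $H=0$;
- $H$ is a nonzero multiple of an orthogonal projection, and $b$ lies in its range.

In both cases $|\nabla L|^2$ is an affine function of $L$, so case 1 of Result 3 applies.

For windowed Gaussian categories we thus obtain a complete alternative. The correction is $O(B^{-2})$ if the level sets of $L$ are parallel hyperplanes, concentric spheres or coaxial spherical cylinders. In every other case it has order exactly $B^{-3/2}$. The equal-covariance and isotropic examples in Sec. 5.3 of Ref. [1] are of the first kind. The elliptic and hyperbolic examples in its Appendix G are of the second.

### 6.2 An example with nearly equal bounds

Let $x=\varrho(\cos\vartheta,\sin\vartheta)$ and $p_\pm=(1\pm\cos\vartheta)/2$. The category depends on the angle, and the radius is irrelevant. Let $P$ satisfy (H1), with support in $\{1\le\varrho\le k,\ 0<\vartheta<\pi\}$. Then $f_{\rm cat}=\varrho^{-2}$, and

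$$
\Gamma=\tfrac12E[\varrho^{-3/2}],\qquad \Gamma_+=\tfrac12\big(E[\varrho^{-2}]\,E[\varrho^{-1}]\big)^{1/2}.
$$

Take the expectation of $\varrho^{-1}(1-\varrho^{-1/2})(\varrho^{-1/2}-k^{-1/2})\ge0$ and apply the arithmetic-geometric mean inequality. This gives

$$
1\le\frac{\Gamma_+}{\Gamma}\le\frac{k^{1/4}+k^{-1/4}}2 .
$$

For $k=2$, the upper and lower second-order coefficients for Gaussian codes differ by less than $1.6\%$. As $k\to1$ their ratio tends to one. This proves the last assertion of Result 2.

## 7 Discussion

Under a trace budget, Fisher matching gives the correct leading cost. When $\Gamma>0$, however, exact invariance to irrelevant directions is incompatible with that cost in all three noise families. Even a bounded amount of irrelevant information loses a constant factor. In an optimal code, the fraction of the budget spent on irrelevant directions vanishes as $B^{-1/2}$, while the amount itself diverges.

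The two terms in (22) show why. A spiral of small radius is strongly curved on the scale of the noise, which causes a loss of the kind studied by Efron [7]. A spiral of large radius spends Fisher information on its amplitude. The two losses balance at a radius of order $B^{1/4}$, and Result 1 shows that no other geometry improves the resulting order. The constructions resemble two familiar coding strategies: gain that represents precision [14], and coarse signals that resolve the ambiguity of periodic ones [15].

The results have limits. They concern the optimum over codes and say nothing about the dynamics of training. The Poisson upper bound places no constraint on firing rates. The budget refers to a fixed metric on the feature space. Coordinate-free constraints that predict $F_{\rm code}\propto F_{\rm cat}$, also considered in Ref. [1], have no such realizability problem, since $f\propto u$ realizes that field. We have not treated unbounded supports, critical points of $p$, or the case where $\Gamma=0$ but $\Sigma$ is not globally a smooth function of $p$. The exact second-order coefficient for general data remains open.

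## Appendix A. Gaussian codes: the sharp constant

We prove (14) with $c=1$. Fix one of the balls in (15) and drop the index $j$. Write $\partial_v=v\cdot\nabla$ and $f_v=\partial_vf$.

**Hermite coefficients.** Let $g_k(x)$ be the $k$-th derivative tensor of $z\mapsto E\,U(x,z+Z)$ at $z=f(x)$, where the expectation is over $Z$ alone. We have $\xi=w(x)\cdot Z$ for a vector $w(x)$. Put $\rho^2=E_x(U-\xi)^2$. Bessel's inequality for Hermite polynomials and (12) give, with Hilbert–Schmidt norms,

$$
g_0^2+|g_1-w|^2+\tfrac12|g_2|^2+\tfrac16|g_3|^2\le\rho^2,\qquad \partial_vg_k=g_{k+1}f_v.\tag{A1}
$$

Since $E_xe^{it\xi}=e^{-t^2|w|^2/2}$ and $E\rho^2\to0$, Eq. (13) gives

$$E[\eta\, e^{-t^2|w|^2/2}]\to E[\eta\, e^{-t^2\sigma^2/2}].$$

Use this with $(t,\eta)=(\sqrt2,1)$ and $(1,e^{-\sigma^2/2})$. Expanding the square shows that $E(e^{-|w|^2/2}-e^{-\sigma^2/2})^2\to0$. Hence $n:=|g_1|$ tends to $\sigma$ in probability, and

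$$
m:=g_0^2+|g_2|^2+(n-\sigma)^2\longrightarrow0\quad\text{in probability.}
$$

**A corrected slope.** Fix a small $\delta>0$. On $\{m\le\delta^2\}$, the function $n$ is bounded above and away from zero. On this set define

$$
e=g_1/n,\qquad h=g_2(e,e),\qquad \Psi=n-g_0h/n .
$$

By (A1),

$$
\partial_v\Psi=(g_2e-he)\cdot f_v-g_0\,\partial_v(h/n).
$$

The vector $g_2e-he$ is orthogonal to $e$. Its entries occur twice in the symmetric matrix $g_2$, so $|g_2e-he|^2\le\frac12|g_2|^2\le\rho^2$. Also,

$$|\partial_v(h/n)|\le C(|g_3|+|g_2|^2)|f_v|\le C\rho|f_v|.$$

Using $|g_0|\le\delta$, and differentiating $m$ by (A1), we obtain on this set

$$
|\partial_v\Psi|\le(1+C\delta)\rho|f_v|,\qquad |\partial_vm|\le C(\rho|f_v|+1).\tag{A2}
$$

**Truncation.** Let $0\le\zeta\le1$ be smooth, equal to one near zero, and zero on $[1/2,\infty)$. Put $\chi(t)=\delta^3\tanh(t/\delta^3)$ and

$$
\Theta=\zeta(m/\delta^2)\,\chi(\Psi-\sigma),
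$$

extended by zero. This is a $C^1$ function on the ball. Since $|\chi|\le\delta^3$ and $0\le\chi'\le1$, differentiation and (A2) give

$$
\zeta\chi'\,\partial_v\sigma\ \le\ -\partial_v\Theta+(1+C\delta)\rho|f_v|+C\delta .
$$

For fixed $\delta$, we have $\zeta\chi'\to1$ and $\Theta\to0$, boundedly and in probability on the ball. In particular, $E[\partial_v\Theta]=-E[\Theta\operatorname{div}_Pv]\to0$.

Take expectations and sum over the disjoint balls. We have $\rho^2\le E_x|T+\lambda Os|^2/\lambda$ and $|f_v|^2\le E_x|\Pi s|^2$. The Cauchy–Schwarz inequality therefore yields

$$
\Gamma-\varepsilon\le(1+C\delta)\liminf\sqrt{DF_{\rm irr}/\lambda}+C\delta .
$$

Letting $\delta\to0$ and then $\varepsilon\to0$ completes the proof.

## Appendix B. Poisson codes

The Poisson score is not symmetric. We show that efficiency forces the effect of a single spike on the estimate to be small, which makes the asymmetry small enough for the argument of Sec. 4.3. The auxiliary symbols below are local to this appendix.

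### B.1 Effects of single spikes

Since $\Gamma>0$, we can fix a unit vector $a$ and a smooth field $v=\Pi v$, compactly supported in $\Omega$, with

$$E[e^{-\sigma^2/2}\operatorname{div}_Pv]\ne0.$$

A suitable choice is a nonnegative bump function times $\Pi\nabla\sigma^2$. Let $\eta$ be a smooth cutoff, compactly supported in $\Omega$, with $0\le\eta\le1$ and $\eta=1$ on the support of $v$.

Let $w=-\sqrt\lambda\,O^{\mathsf T}a$, and let a dot denote differentiation along $w$. With $\gamma_i=\dot\mu_i/\mu_i$, we have $\xi=\sum_i\gamma_i(R_i-\mu_i)$. Define

$$
\rho^2=E_x(U-\xi)^2+E_x|T|^2+\lambda,\qquad \epsilon=E\rho^2\le D/\lambda+C\lambda .
$$

We use the inner product $\langle b,b'\rangle=\sum_i\mu_ib_ib_i'$ and the corresponding tensor norms. Let $\mathsf D_i$ denote the increment caused by adding one spike to neuron $i$. We use two standard facts about bounded functions $h$ of the counts (see [16] for the second):

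$$
\frac{\partial}{\partial\mu_i}E_xh=E_x\mathsf D_ih,\qquad E_xh^2=\sum_{k\ge0}\frac1{k!}\,\|E_x\mathsf D^kh\|^2.
$$

The second identity holds for every square-integrable $h$. Put

$$g_0=E_xU,\qquad b_i=E_x\mathsf D_iU,\qquad g_{ij}=E_x\mathsf D_i\mathsf D_jU.$$

Then $g_0^2+\|b-\gamma\|^2+\frac12\|g\|^2\le\rho^2$. By (12), $\dot U=-\sigma^2+O(|T|)$. Consequently,

$$
\dot g_0=\langle b,\gamma\rangle-\sigma^2+O(\rho),\qquad \|\dot b\|\le C\rho(1+\|\gamma\|).\tag{B1}
$$

For the second bound, write $\dot b_i=\sum_j\mu_jg_{ij}\gamma_j+E_x\mathsf D_i\dot U$. The squared norm of the last term is at most the conditional variance of $\dot U$, which is at most $C\rho^2$.

Let $k(t)=t^2/(1+t^2)$ and $h(t)=t\,k(t)$, acting coordinatewise. Define

$$
V=\sum_i\mu_ik(b_i),\qquad \Lambda=\sum_i\mu_ib_ik(b_i),\qquad Q=\sum_i\mu_ib_i^2k(b_i).
$$

The following relations are elementary:

$$
\|b\|^2=V+Q,\qquad |\Lambda|\le\sum_i\mu_i|h(b_i)|\le\sqrt{VQ},
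$$

$$
\|k(b)\|^2\le\min(V,Q),\qquad \|h(b)\|^2\le Q,\qquad |k'|\le2\sqrt k,\qquad |h'|\le3k .
$$

Differentiation gives

$$\dot V=\langle k(b),\gamma\rangle+\langle k'(b),\dot b\rangle,\qquad \dot\Lambda=Q+\langle h(b),\gamma-b\rangle+\langle h'(b),\dot b\rangle.$$

Using (B1) and $\|\gamma\|\le\sqrt V+\sqrt Q+\rho$, we obtain

$$
|\dot V|\le C\sqrt V(1+\rho)(1+\|\gamma\|),\qquad |\dot\Lambda-Q|\le C(1+\sqrt V)(\rho\sqrt Q+\rho^2).\tag{B2}
$$

### B.2 Removing exceptional stimuli

Let $x_t$ be the flow of $w$ starting at $x$. For $|t|\le3$ it moves points by $O(\sqrt\lambda)$, and near the support of $\eta$ it distorts $P$ by a bounded factor. Define

$$
m(x)=\int_{-3}^3(3-|t|)\,\rho^2(x_t)\,dt,\qquad \zeta=\max(1-m,0).
$$

Since $|\dot m|\le\int_{-3}^3\rho^2(x_t)\,dt$, we have

$$
E[\eta^2(m+|\dot m|)]\le C\epsilon.\tag{B3}
$$

We claim that $V$ and $|\Lambda|$ are bounded by a constant wherever $\eta\zeta>0$.

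At such a point, $\int_{-2}^2\rho^2(x_t)\,dt\le1$. There are therefore times in $[-2,-1]$ and in $[1,2]$ at which $|g_0|\le1$. Integrate the first equation of (B1) between these times, using $\langle b,\gamma\rangle\ge\frac12(\|\gamma\|^2-\rho^2)$. This gives

$$\int_{-1}^1\|\gamma\|^2\,dt\le C,\qquad\text{and hence}\qquad \int_{-1}^1(V+Q)\,dt\le C.$$

By (B2), the total variation of $\sqrt{1+V}$ on $[-1,1]$ is bounded, so $V\le C$ on this interval. The second bound in (B2) then controls the total variation of $\Lambda$. Since $|\Lambda|\le\sqrt{VQ}$ also has bounded integral, $|\Lambda|\le C$. This proves the claim.

Where $\eta\zeta>0$, Eq. (B2) now gives $\dot\Lambda\ge Q/2-C\rho^2$. Integration by parts along the flow yields

$$
E[\eta^2\zeta\dot\Lambda]=-E[\eta^2\dot\zeta\Lambda]-E[\zeta\Lambda\operatorname{div}_P(\eta^2w)]\le C\epsilon+C\sqrt\lambda\,E[\eta\zeta\sqrt Q].
$$

Here we used (B3) and the bound on $|\Lambda|$ for the first term, and $|\Lambda|\le C\sqrt Q$ for the second. The last term is at most $\frac14E[\eta^2\zeta Q]+C\lambda$. Since $\lambda\le\epsilon$, we conclude that

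$$
E[\eta^2\zeta Q]\le C\epsilon.\tag{B4}
$$

### B.3 The uncertainty relation

Let $\xi'=\sum_ib_i(R_i-\mu_i)$. Given $X$, this is the orthogonal projection of $U$ onto the centered linear functions of the counts. Hence $E_x(U-\xi')^2\le\rho^2$.

Put $\nu_i=v\cdot\nabla\ln\mu_i$, so that $\|\nu\|^2=E_x(v\cdot s)^2$. The Poisson characteristic function gives

$$
E_x[e^{i\xi'}\,v\cdot s]=\phi\sum_j\mu_j(e^{ib_j}-1)\nu_j,\qquad \phi=\exp\sum_j\mu_j(e^{ib_j}-1-ib_j).
$$

We have $|\phi|\le1$. Since $|\sin t-t|\le C|h(t)|$, we also have $|\operatorname{Im}\phi|\le C\sqrt{VQ}$. Finally, $\|1-\cos b\|\le C\sqrt Q$ and $\|\sin b\|\le C\sqrt V$. Taking real parts gives

$$
\big|E_x[\cos\xi'\;v\cdot s]\big|\le C(1+V)\sqrt Q\,\|\nu\|.
$$

The left side is also at most $\|\nu\|$. Combine the two bounds with weights $\zeta$ and $1-\zeta$, and use $V\le C$ where $\eta\zeta>0$. On the support of $v$, this gives

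$$
\big|E_x[\cos U\;v\cdot s]\big|\le C\big(\rho+\zeta\sqrt Q+1-\zeta\big)\|\nu\| .
$$

Now $(1-\zeta)^2\le m$. Equations (8), (12), (B3) and (B4) therefore imply

$$
\big|E[\cos U\,\operatorname{div}_Pv]\big|=\big|E[\cos U\;v\cdot s]\big|\le C\sqrt{\epsilon F_{\rm irr}} .
$$

By (13), the left side has a nonzero limit that depends only on the data and on $a$ and $v$. Since $\epsilon\le D/\lambda+C\lambda$ and $\lambda F_{\rm irr}\to0$, this proves (14) for some $c>0$.
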